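\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,mathpazo,xcolor,empheq}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\td}{td}
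\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CC}[1]{CC_{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily How many points does a finitely convergent\\ circumcentered reflection method for two subspaces need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ouyang proved that a circumcentered reflection method using three points finds the projection onto the intersection of two hyperplanes in at most three steps. We study how far this extends to two intersecting closed affine subspaces. If the first subspace has codimension at most $p$, where $p\geq1$, then a method using $2p+1$ points needs at most three steps from every initial point. Our main result is that $2p+1$ is optimal. Suppose that two subspaces of $\mathbb{R}^n$ have exactly $p$ principal angles in $\left]0,\pi/2\right[$ and that their tangents are algebraically independent, as they are for almost all angles. Then, from almost every initial point, no method induced by a fixed set of at most $2p$ compositions of the two reflectors ever reaches the intersection, however long the compositions are. For such pairs with $p\geq2$, three points fail even if the compositions change at every step. We also list all pairs of subspaces of a Hilbert space on which the circumcentered Douglas--Rachford method always terminates.
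\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{empheq}[box=\mybluebox]{equation*}
\text{$U$ and $V$ are closed affine subspaces of a real Hilbert space $\mathcal{H}$, and $U\cap V\neq\varnothing$.}
\end{empheq}
Given $x\in\cH$, the \emph{best approximation problem} asks for the projection $\Pro_{U\cap V}x$.

Let $\Omega$ be the set of all finite compositions of the reflectors $\R_U:=2\Pro_U-\Id$ and $\R_V:=2\Pro_V-\Id$, including $\Id$. For a nonempty finite set $\cS\subseteq\Omega$, put $\cS(x):=\{gx : g\in\cS\}$. The \emph{circumcenter} $\CC{\cS}x$ is the point of $\aff\cS(x)$ that is equidistant from the points of $\cS(x)$. Iterating $\CC{\cS}$ gives the \emph{circumcentered reflection method (CRM) induced by $\cS$}. We say that it \emph{converges finitely} from $x$ if $\CC{\cS}^kx\in U\cap V$ for some $k$. That iterate is then $\Pro_{U\cap V}x$.

The first such method was the circumcentered Douglas--Rachford method (C-DRM) of Behling, Bello-Cruz and Santos \cite{BCS18}, for which $\cS=\{\Id,\R_U,\R_V\R_U\}$. General sets $\cS$ were studied by Bauschke, Ouyang and Wang \cite{BOW}. If $U$ is a hyperplane, the C-DRM converges in one step from every point of $V$; see \cite[Lemma~2]{BCS21} and \cite[Corollary~4.2]{Oy}. Developing an example from the first arXiv version of \cite{BCS20}, Ouyang \cite[Theorem~5.3]{Oy} showed that for two hyperplanes it needs at most three steps from every point. Liao \cite{Liao} proved that three steps find a common point of two convex cones in the plane, and gave a nonterminating example with cones in $\mathbb{R}^3$. For subspaces of higher codimension, sharp linear rates are studied by Bello-Cruz \cite{BC26}, and finite recovery by extrapolating Douglas--Rachford iterates is studied by Collard and Lindstrom \cite{CL}.

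Krylov subspace reasoning suggests that about $2p$ points should suffice in codimension $p$, and a dimension count indicates that a single step cannot do with fewer. Neither argument says what many steps can achieve. The conjugate gradient method, for instance, terminates in every dimension although each step combines only a few vectors. We know of no earlier lower bound on $\card\cS$ that covers arbitrary compositions and arbitrarily many steps.

\emph{Our aim is to find the least size of a set $\cS$ whose CRM converges finitely.} We prove the following.
\begin{enumerate}
\item[\textbf{R1:}] If $p\geq1$ and $\codim U\leq p$, then the CRM induced by an explicit set of at most $2p+1$ compositions converges in at most three steps, for every $V$ and every initial point (Theorem~\ref{t:three}).

\item[\textbf{R2:}] Let $\cH=\mathbb{R}^n$, and let $U,V$ have exactly $p$ principal angles in $\left]0,\pi/2\right[$, with algebraically independent tangents. From almost every initial point, no CRM with $\card\cS\leq2p$ converges finitely (Theorem~\ref{t:lower}). If $p\geq2$, sets of three compositions fail even when a new set is chosen at every step (Theorem~\ref{t:vary}).

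\item[\textbf{R3:}] The C-DRM converges finitely from every point exactly when $\codim U\leq1$, the subspaces are nested, or their normal spaces are orthogonal. For all other pairs it does so only from a meagre set (Theorem~\ref{t:cdrm}).
\end{enumerate}

Section~\ref{s:aux} contains the tools. Sections~\ref{s:upper} and~\ref{s:lower} prove the matching upper and lower bounds. Section~\ref{s:three} treats three-point methods and ends with a summary. Two facts about sparse polynomials are proved in the Appendix.

We write $\mathbb{N}:=\{0,1,2,\ldots\}$. For a subfield $F$ of $\mathbb{R}$ and a tuple $v$ of numbers, $\td_F(v)$ is the transcendence degree of $F(v)$ over $F$. If $v$ lies in an affine space of dimension $c$ defined over $F$, then $\td_F(v)\leq c$. Algebraic independence is over $\mathbb{Q}$ unless another field is named. The support of a Laurent polynomial $A(\zeta)=\sum_k a_k\zeta^k$ is $\supp A:=\{k: a_k\neq0\}$, and $A^*(\zeta):=A(1/\zeta)$. Laurent polynomials have real coefficients throughout.

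\section{Auxiliary results}\label{s:aux}

After a translation we may, and from now on do, assume that $U$ and $V$ are linear. Put
\[
\Q_U:=\Id-\Pro_U,\qquad \Q_V:=\Id-\Pro_V,\qquad \R:=\R_U,\qquad T:=\R_V\R_U .
\]

\subsection*{Circumcenters and principal angles}

\begin{fact}{\rm\cite[Theorem~3.3]{BOW}}\label{f:proj}
For every nonempty finite $\cS\subseteq\Omega$, every $x\in\cH$ and every $z\in U\cap V$, the circumcenter exists and $\CC{\cS}x=\Pro_{\aff\cS(x)}z$.
\end{fact}

Thus $y:=\CC{\cS}x$ is the point of least norm in $\aff\cS(x)$, and
\begin{equation}\label{e:inner}
\norm{y}\leq\norm{x},\qquad (\forall g\in\cS)\quad\innp{y,gx}=\norm{y}^2 .
\end{equation}
A linear isometry that maps $\aff\cS(x)$ into itself fixes $y$. Moreover $\Pro_{U\cap V}y=\Pro_{U\cap V}x$, because $\Pro_{U\cap V}g=\Pro_{U\cap V}$ for all $g\in\Omega$.

The next fact is the finite-dimensional case of the two subspaces theorem.

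\begin{fact}{\rm\cite{Halmos}}\label{f:normal}
Let $\cH=\mathbb{R}^n$, and let $\theta_1,\ldots,\theta_p$ be the principal angles of $U,V$ that lie in $\left]0,\pi/2\right[$, listed with multiplicity. Then $\cH$ can be identified isometrically with $\mathbb{C}^p\times\mathbb{R}^{n-2p}$ in such a way that $\R_U$ and $\R_V$ act on $\mathbb{R}^{n-2p}$ by diagonal matrices with diagonal entries $\pm1$, and on the $j$th copy of $\mathbb{C}$
\begin{equation}\label{e:block}
\R z=\bar z,\qquad Tz=\omega_jz,\qquad\text{where}\quad \omega_j:=e^{2\ii\theta_j}=\frac{1+\ii t_j}{1-\ii t_j},\quad t_j:=\tan\theta_j .
\end{equation}
\end{fact}

The $p$ complex coordinates of a point are its \emph{blocks}. Keeping the two diagonal matrices fixed, we use \eqref{e:block} to define a pair of subspaces for every $t\in\mathbb{R}^p$. The real matrices of their reflectors have entries in $\mathbb{Q}(t)$.

A \emph{word} is an element of the infinite dihedral group generated by the symbols $\R_U$ and $\R_V$. It is either \emph{even}, of the form $T^k$, or \emph{odd}, of the form $T^k\R$. Every finite subset of $\Omega$ is given by equally many words,
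\begin{equation}\label{e:S}
\cS=\{T^k : k\in I\}\cup\{T^k\R : k\in J\},\qquad I,J\subseteq\mathbb{Z}.
\end{equation}
When $t$ varies, the words are kept fixed. Note that $\R A(T)=A^*(T)\R$.

\subsection*{Generic data}

\begin{definition}
The data $(t,x)\in\mathbb{R}^p\times\mathbb{R}^n$ are \emph{generic} if their $p+n$ real coordinates are algebraically independent. A point $x$ is \emph{regular} for a set $\cS$ of words if the $\mathbb{C}^p$-components of the vectors $gx$, $g\in\cS$, form a linearly independent family over $\mathbb{R}$.
\end{definition}

If $t_1,\ldots,t_p$ are algebraically independent, then $(t,x)$ is generic for all $x$ outside a countable union of algebraic hypersurfaces, and so for almost every $x$. If $x$ is regular, then $\CC{\cS}x$ has a nonzero block.

\begin{lemma}\label{l:generic}
Fix nonempty finite sets of words $\cS_1,\cS_2,\ldots$\,. Given data $(t,x)$, set $x_0:=x$ and $x_k:=\CC{\cS_k}x_{k-1}$.
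\begin{enumerate}
\item\label{l:generic:iso} The real coordinates of $x_k$ lie in $\mathbb{Q}(t,x)$. If $(t,x)$ and $(t',x')$ are generic, then the field isomorphism that sends $(t,x)$ to $(t',x')$ sends $x_k$ to $x_k'$.
\item\label{l:generic:sym} For generic data, the blocks of $x_k$ are all zero or all nonzero.
\item\label{l:generic:reg} Let all $\cS_k$ equal $\cS$, and let $K\in\mathbb{N}$. If $x_0,\ldots,x_K$ are regular for some data, then they are regular for all generic data.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:generic:iso}: We use induction on $k$. The coefficients of $x_k$ as a combination of the points $gx_{k-1}$ solve a linear system over $\mathbb{Q}(t,x)$: they add up to $1$, and the combination is orthogonal to all differences of these points. The system is solvable over $\mathbb{R}$, hence over $\mathbb{Q}(t,x)$, and every solution gives the point $x_k$. The isomorphism maps a solution to a solution of the system for $(t',x')$.

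\ref{l:generic:sym}: Exchange two entries of $t$ and the corresponding blocks of $x$. This exchanges the same two blocks of $x_k$. By \ref{l:generic:iso}, one of them vanishes if and only if the other does.

\ref{l:generic:reg}: The circumcenter is continuous at affinely independent tuples. The data for which $x_0,\ldots,x_K$ are regular therefore form a nonempty open set, which contains generic data. Regularity is the nonvanishing of a Gram determinant, so \ref{l:generic:iso} transfers it to all generic data.
\end{proof}

\subsection*{Sparse Laurent polynomials}

In this subsection $\omega_j$ is related to $t_j$ as in \eqref{e:block}.

\begin{lemma}\label{l:vdm}
Let $t_1,\ldots,t_u$ be algebraically independent, and let $Z$ be the set $\{\omega_1^{\pm1},\ldots,\omega_u^{\pm1}\}$, with or without the additional point $1$. If $K\subseteq\mathbb{Z}$ is finite and $\card K\geq\card Z$, then vanishing on $Z$ imposes $\card Z$ independent linear equations, defined over $\mathbb{Q}(t_1,\ldots,t_u)$, on the Laurent polynomials supported in $K$. In particular, a nonzero Laurent polynomial that vanishes on $Z$ has more than $\card Z$ terms.
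\end{lemma}

\begin{proof}
The equations are the real and imaginary parts of the evaluations. It suffices to show that $\det[z^k]_{z\in Z,\,k\in K}\neq0$ when $\card K=\card Z$. This is clear for $u=0$. For $u\geq1$, view the determinant as a Laurent polynomial in $\omega_u$. Its coefficient of $\omega_u^{\max K-\min K}$ is, up to sign, the determinant for $Z\smallsetminus\{\omega_u^{\pm1}\}$ and $K\smallsetminus\{\min K,\max K\}$. This is nonzero by induction, and $\omega_u$ is transcendental over $\mathbb{Q}(\omega_1,\ldots,\omega_{u-1})$.
\end{proof}

The next lemma is proved in the Appendix.

\begin{lemma}\label{l:sparse}
Let $A$ have $d\geq2$ terms, with algebraically independent coefficients.
\begin{enumerate}
\item\label{l:sparse:flip} If $B$ has at most $d$ terms and $BB^*=AA^*$, then there is $c\in\mathbb{Z}$ such that $\supp B=c+\supp A$ or $B=\pm\zeta^cA^*$.
\item\label{l:sparse:slope} Suppose that $\supp A\neq-\supp A$, and that the coefficients of $A$ and the real numbers $s,t_1,\ldots,t_d$ are jointly algebraically independent. Then the $d$ numbers $s\im A(\omega_j)/\re A(\omega_j)$ are defined and algebraically independent over $\mathbb{Q}(t_1,\ldots,t_d)$.
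\end{enumerate}
\end{lemma}

\section{Three-step convergence in codimension \texorpdfstring{$p$}{p}}\label{s:upper}

For two hyperplanes and $p=1$, the following theorem is \cite[Theorem~5.3]{Oy}. Part \ref{t:three:c} with $p=1$ is \cite[Corollary~4.2]{Oy}.

\begin{theorem}\label{t:three}
Let $p\geq1$ and $\codim U\leq p$. Let
\[
\cS:=\{\Id,\ \R_U,\ \R_V\R_U,\ \R_U\R_V\R_U,\ \ldots,\ (\R_V\R_U)^p\}
\]
consist of the $2p+1$ words obtained by reflecting alternately in $U$ and $V$. Then
\begin{enumerate}
\item\label{t:three:a} $\CC{\cS}(\cH)\subseteq U\cup V$;
\item\label{t:three:b} $\CC{\cS}(U)\subseteq V$;
\item\label{t:three:c} $\CC{\cS}(V)\subseteq U\cap V$.
\end{enumerate}
Hence $\CC{\cS}^3x=\Pro_{U\cap V}x$ for every $x\in\cH$.
\end{theorem}

\begin{proof}
Let $(\R_j,\Q_j)$ be $(\R_U,\Q_U)$ for even $j$ and $(\R_V,\Q_V)$ for odd $j$. Define $(y_j)_{j\in\mathbb{Z}}$ by $y_0=x$ and $y_{j+1}=\R_jy_j$, and put
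\[
d_j:=y_j-y_{j+1}=2\Q_jy_j=-2\Q_jy_{j+1}.
\]
Then $\cS(x)=\{y_0,\ldots,y_{2p}\}$ and $\aff\cS(x)=x+L$, where $L:=\spn\{d_0,\ldots,d_{2p-1}\}$. The reflector $\R_V$ permutes $y_1,\ldots,y_{2p}$ and sends $y_0$ to $y_0+d_{-1}$. The reflector $\R_U$ permutes $y_0,\ldots,y_{2p-1}$ and sends $y_{2p}$ to $y_{2p}-d_{2p}$. Therefore
\begin{equation}\label{e:ends}
d_{-1}\in L\ \Rightarrow\ \CC{\cS}x\in V,\qquad\qquad d_{2p}\in L\ \Rightarrow\ \CC{\cS}x\in U .
\end{equation}

A \emph{relation with ends $(k,l)$} is an identity $c_kd_k+c_{k+2}d_{k+2}+\cdots+c_ld_l=0$ in which $c_kc_l\neq0$; we allow $k=l$. Since $\Q_{j+1}=\Q_{j-1}$,
\[
-2\Q_{j+1}d_j=-2\Q_{j-1}y_j+2\Q_{j+1}y_{j+1}=d_{j-1}+d_{j+1}.
\]
So applying $-2\Q_{k+1}$ \emph{widens} a relation with ends $(k,l)$ to one with ends $(k-1,l+1)$. The $p+1$ vectors $d_0,d_2,\ldots,d_{2p}$ lie in $U^\perp$. Hence there is a relation with even ends $0\leq k\leq l\leq2p$.

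\ref{t:three:a}: The numbers $k+1$ and $2p-l$ have different parities, so they are distinct. If $k+1<2p-l$, widen $k+1$ times. The lower end becomes $-1$ and the upper end is at most $2p-1$, so $d_{-1}\in L$. Otherwise widen $2p-l$ times. The upper end becomes $2p$ and the lower end is at least $0$, so $d_{2p}\in L$. Now use \eqref{e:ends}.

\ref{t:three:b}: If $x\in U$, then $d_0=0$, and widening gives $d_{-1}=-d_1\in L$.

\ref{t:three:c}: If $x\in V$, then $y_{-1-j}=y_j$ for all $j\geq0$, by induction. Thus $d_{-1}=0$ and $d_{-2-j}=-d_j$, so $d_j\in L$ whenever $-2p-1\leq j\leq2p-1$. Widening our relation $2p-l$ times gives the ends $(k+l-2p,2p)$. Hence $d_{2p}\in L$, and both implications in \eqref{e:ends} apply.
\end{proof}

\section{A lower bound for all CRMs}\label{s:lower}

The idea is to test a set of $N$ words on an invariant subspace of dimension exactly $N$. There \eqref{e:inner} is a square linear system for $x$ in terms of $\CC{\cS}x$. We show that it is generically nonsingular unless $\cS$ has one of two symmetries, or consists of words of one parity. A step then maps generic points to generic points, so the method cannot terminate. The exceptional sets need separate arguments.

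\subsection*{A test space}

In this subsection the sets $I,J$ in \eqref{e:S} are both nonempty, and
\[
N:=\card I+\card J=2d+e\leq2p,\qquad e\in\{0,1\}.
\]
Choose $t\in\mathbb{R}^p$ such that $t_1,\ldots,t_d$ are algebraically independent and the other entries are $0$. Put $F:=\mathbb{Q}(t)$. Let $W$ be the sum of the first $d$ copies of $\mathbb{C}$ and, if $e=1$, the imaginary axis of copy $d+1$. On that axis $T=\Id$ and $\R=-\Id$. The space $W$ is invariant under all words and has real dimension $N$.

We identify a pair $\gamma=(A,B)$ of Laurent polynomials both with its tuple of coefficients and with the operator $A(T)+B(T)\R$ on $W$.

\begin{lemma}\label{l:count}
Let $\gamma=(A,B)\neq(0,0)$, where $\supp A\subseteq I$ and $\supp B\subseteq J$. Then
\begin{equation}\label{e:count}
\td_F(\gamma)+\dim\ker\gamma\leq N .
\end{equation}
If equality holds and $A(1)+B(1)=0$, then
\begin{equation}\label{e:equality}
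\card I=\card J=d,\qquad AA^*=BB^*,\qquad \td_F(A)=\td_F(\gamma)=d .
\end{equation}
\end{lemma}

\begin{proof}
On block $j\leq d$, the operator is $z\mapsto A(\omega_j)z+B(\omega_j)\bar z$. Its real determinant is $(AA^*-BB^*)(\omega_j)$, and it is zero exactly when $A(\omega_j)=B(\omega_j)=0$. Suppose that it is zero on $u$ of these blocks and has rank one on $v$ of them. Let $\delta_+:=1$ if $A(1)+B(1)=0$, and let $\delta_-:=1$ if $e=1$ and $A(1)=B(1)$; otherwise let these numbers be $0$. Then
\[
\dim\ker\gamma=2u+v+\delta_- .
\]

\textbf{Case 1:} $AA^*\neq BB^*$. Let $F_0$ be the field generated by the parameters $t_j$ of the $u$ blocks on which $\gamma$ is zero. We claim that $\gamma$ satisfies at least $2u+\delta_++\delta_-$ independent linear equations over $F_0$. By symmetry assume $A\neq0$, so that Lemma~\ref{l:vdm} applies to its zeros. If $\delta_+=\delta_-=1$, then $A(1)=B(1)=0$, and we have $2u+1$ equations on $A$ and one on $B$. If $\delta_++\delta_-\leq1$ and $u\geq1$, we have $2u$ equations on $A$ and at least one on $B$. If $\delta_++\delta_-\leq1$ and $u=0$, the claim is clear.

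The parameters of the $v$ blocks of rank one are algebraically independent over $F_0$. They are algebraic over $\mathbb{Q}(\gamma)$, because the corresponding $\omega_j$ are zeros of $AA^*-BB^*$. Hence
\[
\td_F(\gamma)\leq\td_{F_0}(\gamma)-v\leq N-2u-\delta_+-\delta_--v=N-\delta_+-\dim\ker\gamma .
\]
This gives \eqref{e:count}, with strict inequality if $\delta_+=1$.

\textbf{Case 2:} $AA^*=BB^*$. Now $A\neq0\neq B$ and $u+v=d$. The nonzero roots of $B$ are roots of $AA^*$, and they determine the leading coefficient of $B$ up to sign. So the coefficients of $B$ are algebraic over $\mathbb{Q}(A)$, and conversely. Applying Lemma~\ref{l:vdm} to $A$ and to $B$, we get
\[
\td_F(\gamma)=\td_F(A)=\td_F(B)\leq\min\{\card I,\card J\}-2u-\delta_+\delta_- .
\]
The minimum is at most $d$, and $\dim\ker\gamma=d+u+\delta_-$. Therefore
\[
\td_F(\gamma)+\dim\ker\gamma\leq2d-u+\delta_-(1-\delta_+)\leq N .
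\]
If $\delta_+=1$, equality forces $e=u=0$ and \eqref{e:equality}.
\end{proof}

\begin{proposition}\label{p:test}
Let $x\in W$ satisfy $\td_F(x)=N$.
\begin{enumerate}
\item\label{p:test:a} The point $x$ is regular for $\cS$.
\item\label{p:test:b} If $J$ is not of the form $c-I$ with $c\in\mathbb{Z}$, then $\CC{\cS}^kx$ is regular for every $k\in\mathbb{N}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Whenever $y\in\ker\gamma$, we have
\begin{equation}\label{e:tower}
\td_F(\gamma,y)\leq\td_F(\gamma)+\dim\ker\gamma .
\end{equation}

\ref{p:test:a}: Otherwise $\gamma x=0$ for some nonzero $\gamma$ as in Lemma~\ref{l:count}, with coefficients in $F(x)$. Multiply $\gamma$ by a real number transcendental over $F(x)$. Then $\td_F(\gamma,x)=N+1$, which contradicts \eqref{e:tower} and \eqref{e:count}.

\ref{p:test:b}: Put $y:=\CC{\cS}x$. By \ref{p:test:a}, $y\neq0$. Both the circumcenter and regularity depend only on the affine hull of the reflected points. By \ref{p:test:a} and induction, it is therefore enough to find $\tilde y\in W$ with
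\begin{equation}\label{e:goal}
\td_F(\tilde y)=N\qquad\text{and}\qquad\aff\cS(\tilde y)=\aff\cS(y).
\end{equation}

\textbf{Step 1: solving for $x$.} Let $\Gamma$ be the space of linear relations among the $N$ vectors $g^{-1}y$, $g\in\cS$, and let $m:=\dim\Gamma$. By \eqref{e:inner},
\begin{equation}\label{e:system}
(\forall g\in\cS)\quad\innp{g^{-1}y,x}=\norm{y}^2 .
\end{equation}
These are $N$ equations in $N$ unknowns, so $x$ lies in an $m$-dimensional affine space defined over $F(y)$. Hence $\td_F(y)\geq N-m$. If $m=0$, take $\tilde y:=y$. From now on let $m\geq1$.

\textbf{Step 2: the form of $\cS$.} The space $\Gamma$ is defined over $F(y)$, so we can choose $\gamma\in\Gamma$ with $\td_{F(y)}(\gamma)=m$. Then $\td_F(\gamma,y)\geq N$. Odd words are involutions, so $\gamma=(A,B)\neq(0,0)$ with $\supp A\subseteq-I$ and $\supp B\subseteq J$. Taking the inner product of $\gamma y=0$ with $x$ and using \eqref{e:system} gives $A(1)+B(1)=0$.

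Apply Lemma~\ref{l:count} with $-I$ in place of $I$. In view of \eqref{e:tower}, equality holds in \eqref{e:count}. So \eqref{e:equality} holds, $\supp A=-I$, and $\td_F(\gamma,y)=2d$. The hypothesis on $J$ implies that $d\geq2$, and it excludes the first alternative of Lemma~\ref{l:sparse}\ref{l:sparse:flip}. Since $B(1)=-A(1)\neq0$, it follows that $B=-\zeta^cA^*$ for some $c\in\mathbb{Z}$. Consequently
\[
J=c+I,\qquad I\neq-I,\qquad\gamma=(\Id-T^c\R)A(T).
\]

\textbf{Step 3: recovering the lost parameter.} Let $M$ be the fixed space of $T^c\R$ in $W=\mathbb{C}^d$. Its $j$th block is the line $\mathbb{R}(1+\ii t_j)^c$. As $A(T)y\in M$ and $A(\omega_j)\neq0$, the blocks of $y$ are
\[
r_j(1+\ii t_j)^cA^*(\omega_j),\qquad r_j\in\mathbb{R}.
\]
Since $\td_F(A,y)=2d$, the numbers $r_j$ are algebraically independent over $F(A)$. Choose a real $s$ transcendental over $F(A,r)$, and set
\[
\tilde y:=\Pro_My+s(y-\Pro_My).
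\]
The pairs $\{y,T^c\R y\}$ and $\{\tilde y,T^c\R\tilde y\}$ have the same affine hull. Because $\cS=\bigcup_{k\in I}\{T^k,T^kT^c\R\}$, we obtain $\aff\cS(\tilde y)=\aff\cS(y)$.

After division by $(1+\ii t_j)^c$, the $j$th block of $\tilde y$ has the real coordinates $r_j\re A^*(\omega_j)$ and $sr_j\im A^*(\omega_j)$. The $d$ quotients of the second coordinate by the first lie in $F(A,s)$. They are algebraically independent over $F$, by Lemma~\ref{l:sparse}\ref{l:sparse:slope} applied to $A^*$. The $d$ first coordinates are algebraically independent over $F(A,s)$. Hence $\td_F(\tilde y)=2d=N$, and \eqref{e:goal} holds.
\end{proof}

\subsection*{The lower bound}

\begin{theorem}\label{t:lower}
Let $\cH=\mathbb{R}^n$. Suppose that $U,V$ have exactly $p\geq1$ principal angles in $\left]0,\pi/2\right[$, counted with multiplicity, and that their tangents $t_1,\ldots,t_p$ are algebraically independent. Let $(t,x)$ be generic, as it is for almost every $x$. Then for every nonempty $\cS\subseteq\Omega$ with $\card\cS\leq2p$,
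\[
(\forall k\in\mathbb{N})\quad\CC{\cS}^kx\notin U\cap V .
\]
\end{theorem}

\begin{proof}
Write $\cS$ as in \eqref{e:S} and put $x_k:=\CC{\cS}^kx$. All blocks of a point of $U\cap V$ are zero. We show that every $x_k$ has a nonzero block. By Lemma~\ref{l:generic}\ref{l:generic:sym}, all its blocks are then nonzero. The assertion is clear for $k=0$.

\textbf{Case 1:} $I$ or $J$ is empty. Then $x_{k+1}$ is $A(T)x_k$ or $A(T)\R x_k$, where $A(1)=1$ and $A$ has at most $2p$ terms. By Lemma~\ref{l:vdm}, $A(\omega_j)\neq0$ for some $j$. The assertion follows by induction.

\textbf{Case 2:} $J=c-I$ for some $c\in\mathbb{Z}$. By Proposition~\ref{p:test}\ref{p:test:a} and Lemma~\ref{l:generic}\ref{l:generic:reg}, $x_0$ is regular, so $x_1$ has a nonzero block. Since $(T^c\R)T^l=T^{c-l}\R$, the isometry $T^c\R$ permutes each set $\cS(y)$, and hence fixes its circumcenter. For $k\geq1$ we therefore have $\R x_k=T^{-c}x_k$. So again $x_{k+1}=A(T)x_k$, where $A(1)=1$ and $A$ has at most $2p$ terms, and we conclude as in Case~1.

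\textbf{Case 3:} neither of the above. By Proposition~\ref{p:test}\ref{p:test:b} and Lemma~\ref{l:generic}\ref{l:generic:reg}, every $x_k$ is regular.
\end{proof}

\section{Finite convergence with three points}\label{s:three}

\subsection*{Sets that change from step to step}

The set $\cS$ in Theorem~\ref{t:lower} is arbitrary, but it is the same at each step. For three points we can remove this restriction. The sets below may depend on $U$, $V$ and $x$ in any way.

\begin{theorem}\label{t:vary}
Let $\cH=\mathbb{R}^n$, and let $p$ and $t$ be as in Fact~\ref{f:normal}.
\begin{enumerate}
\item\label{t:vary:a} If $p\leq1$, then $\CC{\{\Id,T,T^2\}}\CC{\{\Id,\R_U\}}\CC{\{\Id,\R_V\}}=\Pro_{U\cap V}$.
\item\label{t:vary:b} If $p\geq2$ and $(t,x)$ is generic, then $\CC{\cS_K}\cdots\CC{\cS_1}x\notin U\cap V$ for every $K$ and all nonempty sets $\cS_1,\ldots,\cS_K$ of at most three words each.
\end{enumerate}
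\end{theorem}

\begin{proof}
\ref{t:vary:a}: The first two steps give $y=\Pro_U\Pro_Vx$, whose component in $\mathbb{R}^{n-2p}$ lies in $U\cap V$. This settles $p=0$. If $p=1$, the affine combination $(T^2y-2\cos(2\theta_1)Ty+y)/(2-2\cos2\theta_1)$ lies in $U\cap V$, and Fact~\ref{f:proj} applies.

\ref{t:vary:b}: By Lemma~\ref{l:generic}\ref{l:generic:iso}, we may choose the generic data. Take $\tau,\rho,\eta\in\mathbb{R}^p$ and $h\in\mathbb{R}^{n-2p}$ with jointly algebraically independent coordinates, and let $E$ be the field that these generate. For real $\epsilon$ transcendental over $E$, the data
\[
t=\epsilon\tau,\qquad x=(\rho+\ii\epsilon\eta,\,h)
\]
are generic. We let $\epsilon\to0$ through such numbers. Then $\theta_j:=\arctan t_j=\epsilon\tau_j+O(\epsilon^3)$.

By Lemma~\ref{l:generic}\ref{l:generic:iso}, the real coordinates of the iterates $x_k$ are fixed rational functions of $\epsilon$ over $E$. They have no pole at $0$, because $\norm{x_k}\leq\norm{x}$. Replacing $\epsilon$ by $-\epsilon$ conjugates every $\omega_j$ and every block of $x$, and hence every block of $x_k$. So the $j$th block of $x_k$ tends to a real number $\xi_{k,j}\in E$. Exchanging two indices in $\tau,\rho,\eta$ is an automorphism of $E$ that exchanges the corresponding limits. For each $k$, the numbers $\xi_{k,j}$ are therefore all zero or all nonzero.

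It suffices to show that they are never zero. Suppose that $k\geq1$ is the first index for which they are, and put $\xi_j:=\xi_{k-1,j}\neq0$. For every word $g$, the $j$th block of $gx_{k-1}$ tends to $\xi_j$. Below we use only that $x_k\in\aff\cS_k(x_{k-1})$, so we may enlarge $\cS_k$ to exactly three words.

\textbf{Case 1:} the three words have the same parity. The three points are then $y$, $T^ly$, $T^my$, where $y=gx_{k-1}$ and $0,l,m$ are distinct. For real numbers $\alpha,\beta$ that depend on $\epsilon$ but not on $j$, the $j$th block of $x_k$ is that of $y$ multiplied by
\[
1+\alpha\,\frac{\omega_j^l-1}{2l\epsilon}+\beta\,\frac{(\omega_j^l-1)/l-(\omega_j^m-1)/m}{2(m-l)\epsilon^2}.
\]
This factor tends to $0$. The two fractions tend to $\ii\tau_j$ and $\tau_j^2$, which form a real basis of $\mathbb{C}$. Hence $\beta\to-1/\tau_j^2$ for both $j=1$ and $j=2$, which is impossible.

\textbf{Case 2:} one word $g$ differs in parity from the other two. With $y=gx_{k-1}$, the points are $y$, $T^{c_1}\R y$, $T^{c_2}\R y$, where $c_1\neq c_2$. Let $y_j$ be the $j$th block of $y$, and put $\nu_{l,j}:=\im(e^{-\ii c_l\theta_j}y_j)$. The $j$th block of $x_k$ is
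\[
y_j+\ii\alpha_1e^{\ii c_1\theta_j}\nu_{1,j}+\ii\alpha_2e^{\ii c_2\theta_j}\nu_{2,j},
\]
where $\alpha_1,\alpha_2$ are real and independent of $j$. Multiplying by $e^{-\ii c_1\theta_j}$ and taking real parts gives
\[
\alpha_2\nu_{2,j}\sin\big((c_2-c_1)\theta_j\big)\to\xi_j .
\]
Thus the quotient of $\nu_{2,1}\tau_1/\xi_1$ by $\nu_{2,2}\tau_2/\xi_2$ tends to $1$. The same holds with $\nu_{1,j}$ in place of $\nu_{2,j}$. Since $\im y_j$ is a rational function of $\epsilon$ that vanishes at $0$, the limits $n_{l,j}:=\lim\nu_{l,j}/\epsilon$ exist and are finite. It follows that
\[
n_{l,1}\tau_1/\xi_1=n_{l,2}\tau_2/\xi_2\qquad(l=1,2).
\]
But $n_{1,j}-n_{2,j}=(c_2-c_1)\tau_j\xi_j$. Subtracting the two identities gives $\tau_1^2=\tau_2^2$, again a contradiction.
\end{proof}

\subsection*{The circumcentered Douglas--Rachford method}

In this subsection $\cS:=\{\Id,\R_U,\R_V\R_U\}$. We call a point $x$ \emph{free} if $y,\R_Uy,Ty$ are linearly independent for every iterate $y=\CC{\cS}^kx$, $k\in\mathbb{N}$. The C-DRM does not converge finitely from a free point.

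The following example shows that, outside the setting of Theorem~\ref{t:three}, termination can occur arbitrarily late.

\begin{example}[two lines in $\mathbb{R}^3$]\label{x:lines}
Let $\cH=\mathbb{C}\times\mathbb{R}$, $U=\mathbb{R}\times\{0\}$ and $V=e^{\ii\theta}\mathbb{R}\times\{0\}$, where $0<\theta<\pi/2$. Let $x=(re^{\ii\varphi},h)$ with $r,h\in\mathbb{R}\smallsetminus\{0\}$.
\begin{enumerate}
\item If $\varphi+k\theta\notin\frac{\pi}{2}\mathbb{Z}$ for all $k\in\mathbb{N}$, then $x$ is free.
\item If $\theta/\pi$ is irrational and $\varphi=-k\theta$ for an integer $k\geq1$, then the C-DRM takes exactly $k+2$ steps.
\end{enumerate}
\end{example}

\begin{proof}
We have $x+\R_Ux=(2r\cos\varphi,0)$ and $Tx-x=(2\ii r\sin\theta\,e^{\ii(\varphi+\theta)},0)$. So $x,\R_Ux,Tx$ are independent if $\cos\varphi\cos(\varphi+\theta)\neq0$, and then $\CC{\cS}x\neq0$. Orthogonality to $Tx-x$ and to $x-\R_Ux$ gives
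\[
\CC{\cS}x=(r'e^{\ii(\varphi+\theta)},h'),\qquad rr'\sin\varphi\sin(\varphi+\theta)+hh'=0,
\]
with $r',h'$ real. If neither $\varphi$ nor $\varphi+\theta$ lies in $\frac{\pi}{2}\mathbb{Z}$, it follows that $r'h'\neq0$. This proves (i) by induction. In (ii), the same formulas show that the $k$th iterate lies in $U\smallsetminus\{0\}$. The next iterate is its projection onto $V$, which is nonzero. The one after that is $0$, by Theorem~\ref{t:three}\ref{t:three:c} applied in the plane $U+V$.
\end{proof}

Case~1 of the next proof adapts the classical argument that steepest descent terminates in one step or never; see Forsythe \cite{Forsythe}.

\begin{theorem}\label{t:cdrm}
For closed linear subspaces $U,V$ of $\cH$, the following are equivalent.
\begin{enumerate}
\item\label{t:cdrm:a} The C-DRM converges in at most three steps from every point.
\item\label{t:cdrm:b} The set of points from which the C-DRM converges finitely is not meagre.
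\item\label{t:cdrm:c} $\codim U\leq1$, or $U\subseteq V$, or $V\subseteq U$, or $U^\perp\perp V^\perp$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:cdrm:c}$\Rightarrow$\ref{t:cdrm:a}: The first case is Theorem~\ref{t:three}. For the others, put $y:=\R_Ux$, so that $\aff\cS(x)=y+\spn\{\Q_Uy,\Q_Vy\}$. This set contains a point of $U\cap V$, namely $y-\Q_Uy$, $y-\Q_Vy$ or $y-\Q_Uy-\Q_Vy$, respectively. By Fact~\ref{f:proj}, one step suffices.

\ref{t:cdrm:a}$\Rightarrow$\ref{t:cdrm:b}: This is Baire's theorem.

\ref{t:cdrm:b}$\Rightarrow$\ref{t:cdrm:c}: Let $G_K$ be the open set of points for which the first $K$ triples $y,\R_Uy,Ty$ are independent. Suppose that a free point exists. Along any line through it, the first $K$ iterates and the Gram determinants of their triples are, by induction, rational functions of the parameter outside a finite set. The determinants are nonzero at the free point. So $G_K$ contains all but finitely many points of the line. Thus every $G_K$ is dense, the free points form a comeagre set, and \ref{t:cdrm:b} fails. It remains to find a free point when \ref{t:cdrm:c} fails.

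Let $V_0:=V\cap(U\cap V)^\perp$, which is nonzero because $V\not\subseteq U$. The operator $Z:=\Pro_V\Q_U$ is self-adjoint on $V$ with kernel $U\cap V$, so it maps $V_0$ injectively into itself.

\textbf{Case 1:} some $x\in V_0\smallsetminus\{0\}$ is not an eigenvector of $Z$. Then $\aff\cS(x)=x+\spn\{Zx,\Q_V\Q_Ux\}$. If $\Q_V\Q_Ux$ were zero, we would have $Z^2x=Zx$ and hence $Zx=x$. So the triple is independent, and $x':=\CC{\cS}x$ is the component of $x$ orthogonal to $Zx$. Thus $x'\in V_0\smallsetminus\{0\}$, $\innp{Zx',x}=0$ and $\innp{x',x}>0$. Since $Z$ is injective on $V_0$, the point $x'$ is not an eigenvector either. By induction, $x$ is free.

In the remaining cases $Z=\sigma\Id$ on $V_0$, where $0<\sigma\leq1$.

\textbf{Case 2:} $\sigma=1$. Then $V_0\subseteq U^\perp$. Since $U\not\subseteq V$ and $U^\perp\not\subseteq V$, there are unit vectors in $U\cap V^\perp$, $U^\perp\cap V$ and $U^\perp\cap V^\perp$. On their span, $\R_U=\operatorname{diag}(1,-1,-1)$ and $T=\operatorname{diag}(-1,-1,1)$. If $x=(a,b,c)$ with $|a|=|b|=|c|\neq0$, the triple is independent and forms an equilateral triangle with center $(a,-b,c)/3$. So $x$ is free.

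If $\sigma<1$, each nonzero $v\in V_0$ gives an invariant plane $\spn\{v,\Pro_Uv\}$, in which $U$ and $V$ are lines at the angle $\theta:=\arcsin\sqrt\sigma$. Orthogonal vectors give orthogonal planes.

\textbf{Case 3:} $\sigma<1$ and $V_0=\mathbb{R}v$. As $\codim U\geq2$, some unit vector of $U^\perp$ is orthogonal to $\Q_Uv$. It is then orthogonal to $V$ and to the plane. Example~\ref{x:lines} provides a free point.

\textbf{Case 4:} $\sigma<1$ and $\dim V_0\geq2$. Identify the sum of two such planes with $\mathbb{R}^2\otimes\mathbb{R}^2$, so that $U$ and $V$ become $u\otimes\mathbb{R}^2$ and $v\otimes\mathbb{R}^2$, where $u,v$ are unit vectors and $c:=\innp{u,v}\in\left]0,1\right[$. Write $\CC{\cS}=\Pi\circ\R_U$ with $\Pi:=\CC{\{\Id,\R_U,\R_V\}}$. For $y=u\otimes\alpha+v\otimes\beta$, put $\mu:=\innp{\alpha,\beta}$ and $D:=\innp{\alpha^\perp,\beta}$, where $\alpha^\perp$ is $\alpha$ rotated by $\pi/2$. Let $O$ be the dense open set on which $D$, $\norm{\alpha}^2+c\mu$ and $\norm{\beta}^2+c\mu$ are nonzero.

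Let $y\in O$. The vectors $y$, $\Q_Uy=(v-cu)\otimes\beta$ and $\Q_Vy=(u-cv)\otimes\alpha$ are independent. For suitable $\lambda,\kappa\in\mathbb{R}$ we have $\Pi y=y-\lambda\Q_Uy-\kappa\Q_Vy=u\otimes\alpha'+v\otimes\beta'$, where
\[
\alpha'=(1-\kappa)\alpha+\lambda c\beta,\qquad\beta'=(1-\lambda)\beta+\kappa c\alpha .
\]
Orthogonality to $\Q_Vy$ and $\Q_Uy$ means that $\alpha'=a\alpha^\perp$ and $\beta'=b\beta^\perp$ with $a,b\in\mathbb{R}$. Taking inner products with $\alpha^\perp$ and $\beta^\perp$ and eliminating $\lambda,\kappa$, we find
\[
a\norm{\alpha}^2+bc\mu=cD,\qquad b\norm{\beta}^2+ac\mu=-cD .
\]
Hence $(a,b)\neq(0,0)$ and $a(\norm{\alpha}^2+c\mu)+b(\norm{\beta}^2+c\mu)=0$, so $ab\neq0$. At $\Pi y$, the three quantities that define $O$ equal $abD$, $acD$ and $-bcD$. Thus $\Pi y\in O$, and the factors $a',b'$ of the next application of $\Pi$ satisfy $a'a=b'b$. So $\Pi^2y$ is a nonzero multiple of $y$.

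In projective space, $\Pi$ is therefore a continuous involution of $O$, and $\CC{\cS}$ is a homeomorphism between the dense open sets $\R_UO$ and $O$. By Baire's theorem, some point has all its iterates in $\R_UO$. That point is free.
\end{proof}

We finish by combining Theorems~\ref{t:three} and~\ref{t:lower}. Pairs that satisfy the hypotheses below exist whenever $n\geq2p$.

\begin{theorem}\label{t:summary}
Let $p\geq1$ and $\cH=\mathbb{R}^n$. Suppose that $\codim U=p$ and that $U,V$ have $p$ principal angles in $\left]0,\pi/2\right[$ with algebraically independent tangents. For an integer $N\geq1$, the following are equivalent.
\begin{enumerate}
\item Some CRM with $\card\cS\leq N$ converges in at most three steps from every point.
\item Some CRM with $\card\cS\leq N$ converges finitely from a set of positive measure.
\item $N\geq2p+1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some hypothesis on the angles is needed in Theorem~\ref{t:lower}. If $n=2p$ and $\omega_j^k=-1$ for all $j$, then the CRM induced by $\{\Id,T^k\}$ converges in one step. We do not know whether sets of between four and $2p$ words can give finite convergence for generic data when they are allowed to change from step to step.
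\end{remark}

\section*{Appendix}

The description of the solutions of $BB^*=AA^*$ by inverting roots is standard in phase retrieval; see \cite{BP}. The double transitivity used below is a weak form of known results on Galois groups of general sparse polynomials \cite{Esterov}; we include its short proof. We also use the Newton polygon theorem \cite[Chapter~II, Proposition~6.3]{Neukirch}: over a valued field, an edge of slope $-\sigma$ and width $w$ in the Newton polygon of a polynomial corresponds to exactly $w$ roots of valuation $\sigma$.

\subsection*{Proof of Lemma~\ref{l:sparse}}

\begin{proof}
\ref{l:sparse:flip}: Multiplying by powers of $\zeta$, we may assume that $A=\sum_{k\in K}a_k\zeta^k$ and $B$ are polynomials with nonzero constant terms, where $K=\supp A$. They have the same degree $m$.

The roots of $A$ are simple. Indeed, a multiple root $\alpha$ would impose two independent linear equations over $\mathbb{Q}(\alpha)$ on the coefficients, giving $\td_{\mathbb{Q}}(A)\leq d-1$.

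Give $\mathbb{Q}(A)$ the monomial valuation that is trivial on $\mathbb{Q}$ and assigns the value $(m-k)^2$ to $a_k$. Extend it in any way to the splitting field of $A$. The Newton polygon of $A$ has a vertex over every $k\in K$, and all its slopes are negative. So the roots fall into $d-1$ classes of distinct positive valuations, and the sizes of these classes are the gaps between consecutive elements of $K$. In particular,
\begin{equation}\label{e:coprime}
A\text{ and }A^*\text{ have no common zero in }\mathbb{C}\smallsetminus\{0\}.\tag{A.1}
\end{equation}

Hence, for each root $\alpha$ of $A$, exactly one of $\alpha$ and $1/\alpha$ is a root of $B$. In the second case we call $\alpha$ \emph{inverted}. The Newton polygon of $B$, normalized to be monic, has at most $d-1$ edges. Each class contributes one edge, and it would contribute two if only some of its roots were inverted. Therefore roots of equal valuation are inverted together, and the gaps of $\supp B$ are a permutation of those of $K$.

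The two supports thus have the same greatest common divisor $q$. Replacing $\zeta^q$ by $\zeta$, we may assume that $q=1$. If all gaps equal $1$, then $\supp B=K$ and we are done. Otherwise $A$ has two distinct roots of equal valuation.

We claim that the Galois group of $A$ over $\mathbb{Q}(A)$ is doubly transitive. Let $\alpha\neq\alpha'$ be roots. Since $0\in K$ and $q=1$, the vectors $(\alpha^k)_{k\in K}$ and $(\alpha'^{\,k})_{k\in K}$ are not proportional. So the coefficients of $A$ satisfy two independent linear equations over $\mathbb{Q}(\alpha,\alpha')$. As $\td_{\mathbb{Q}}(A)=d$, the roots $\alpha,\alpha'$ must be algebraically independent. The two equations then express $a_0$ and $a_m$ as fixed rational functions of $\alpha,\alpha'$ and the other $d-2$ coefficients, and these $d$ numbers are algebraically independent. Replacing $(\alpha,\alpha')$ by any other pair of distinct roots therefore defines a field isomorphism that fixes $\mathbb{Q}(A)$. It extends to the splitting field, which proves the claim.

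It follows that any two roots have equal valuation for a suitable extension of the valuation. So either no root is inverted and $B=\pm A$, or all are and $B=\pm\zeta^mA^*$.

\ref{l:sparse:slope}: Let $K:=\supp A$, now without any normalization. Each $\re A(\omega_j)$ is a nontrivial linear combination of the $a_k$ over $\mathbb{Q}(t_j)$, so it is nonzero. The numbers in question are $-\ii f(\omega_j)$, where
\[
f:=s\,\frac{A-A^*}{A+A^*}.
\]
We first show that the $d+1$ partial derivatives of $f$ with respect to $s$ and the $a_k$ span a space of rational functions of $\zeta$ of dimension at least $d$.

Suppose that the derivative of $f$ vanishes in the direction in which $s$ changes by $\kappa s$ and $A$ changes by $E$, where $\kappa\in\mathbb{R}$ and $\supp E\subseteq K$. This means that
\[
\kappa\big(A^2-(A^*)^2\big)+2(EA^*-E^*A)=0,
\]
that is, $A^*G=AG^*$ for $G:=2E-\kappa A^*$. By \eqref{e:coprime}, $G=HA$ for a Laurent polynomial $H$ with $H=H^*$. Let $M:=\max_{k\in K}|k|$. Then $\supp G\subseteq[-M,M]$, while $A$ has a term of degree $M$ or $-M$. A nonconstant $H=H^*$ has terms of both positive and negative degree, so $H$ is constant. Hence $\kappa A^*=2E-HA$ is supported in $K$. Since $K\neq-K$, we get $\kappa=0$ and $E\in\mathbb{R}A$. The kernel of the derivative thus has dimension at most one.

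Choose linearly independent partial derivatives $f_1,\ldots,f_d$. Then $\det[f_l(\zeta_j)]$ is a nonzero rational function of $\zeta_1,\ldots,\zeta_d$ over $\mathbb{Q}(A,s)$. The numbers $\omega_j$ are algebraically independent over that field, so $\det[f_l(\omega_j)]\neq0$. By the Jacobian criterion, the $-\ii f(\omega_j)$, regarded as rational functions of $s$ and the $a_k$, are algebraically independent over $\mathbb{Q}(t_1,\ldots,t_d)$. Since $s$ and the $a_k$ are algebraically independent over this field, the same holds for the values.
\end{proof}

\end{document}
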